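# The Switch Layer in Butterfly-Net: Price of Its Removal and Power of ReLU on Linear Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butterfly-Net2 (BNet2) is obtained from Butterfly-Net (BNet) by deleting the switch layer and the transposed convolutions behind it. This is harmless for the Fourier transform. We determine what it costs for other linear operators, allowing arbitrary weights and biases. For every $N\times N$ matrix and every position of the switch layer, we bound the least width of a ReLU network from both sides by two numerical ranks. Before the switch layer, ReLU gains only logarithmic factors over a linear network. After it, ReLU undoes weight sharing: any butterfly factorization of rank $r$ runs in about $r^2$ channels, and the square is necessary. Some orthogonal matrices are therefore computed by a ReLU BNet of width 20, while a linear BNet needs width of order $N^{1/4}$. Deleting the switch layer costs a factor $N^{1/4}$ in width, up to logarithms, and a chirp followed by the Fourier transform attains this cost.

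## 1 Introduction

Butterfly algorithms apply oscillatory operators in nearly linear time [6, 10]. They rely on the complementary low-rank property, which holds for the Fourier transform and for general Fourier integral operators. Li, Cheng and Lu [9] turned the algorithm into a convolutional network, BNet. It consists of convolutional layers, one switch layer with unshared weights, and transposed convolutional (Conv-T) layers. Xu, Li and Cheng [17] observed that convolutional layers alone suffice for the Fourier transform, and called the result BNet2. Yang and Li [18] developed a two-dimensional version.

The approximation theorems for the Fourier transform in these papers are upper bounds. They set the biases to zero and arrange the ReLUs to imitate a linear map. For linear butterfly factorizations without weight sharing, there are stability estimates [4] and near-optimality guarantees [8, 13]. Chen and Lindsey [7] note that the blocks of the Fourier matrix share their row and column spaces, which is stronger than complementary low rank. To our knowledge, the linear operators that a ReLU network with shared butterfly weights can represent have not been described.

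This paper asks whether the ReLUs and biases can help when the target is linear. The answer depends on the side of the switch layer. Before it, a node does not know which part of the input it sees, and we show that nonlinearity cannot make up for this. After it, the biases of the switch layer can store a separate weight matrix for every later node. Shared layers then deliver these weights and apply them. Thus BNet2 removes the part of BNet in which nonlinearity gives a large gain.

Several of our tools are borrowed. Nested projections are used as in [8, 12]. Storing bits in a Cantor expansion goes back to Siegelmann and Sontag [15]. Bit extraction and layerwise counting of sign patterns come from [1, 2]. Bora et al. [3] use the fact that the range of a ReLU network lies in few affine subspaces. Bourlard and Kamp [5] showed that a nonlinear hidden layer does not improve a shallow autoencoder with linear output. Supplying positions to a convolutional network is the idea of CoordConv [11].

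Our results are the following. (1) We bound the least ReLU width from above and below, for every matrix and every switch position (Theorem 4). (2) The switch layer can be moved towards the input at polynomial cost in the width and $\log N$, whereas deleting it from the middle costs a factor $N^{1/4}$ up to logarithms (Corollary 5 and Theorem 6). (3) For oscillatory kernels with a $C^2$ phase, we find the width up to logarithms (Theorem 6). (4) A ReLU BNet can be exponentially narrower, in terms of its depth, than every linear BNet (Theorem 7). (5) The quadratic cost of undoing weight sharing is necessary (Theorem 8).

## 2 Butterfly-Nets with a Movable Switch Layer

We write $[n]=\{0,\dots,n-1\}$, $e(x)=e^{2\pi\imath x}$, and $\sigma$ for ReLU. The input is $x\in\mathbb R^N$ and the output lies in $\mathbb C^N$, with $N=2^L$ and $L\ge1$. This is the full-depth regime of [17]. Positive constants $c,C$ are absolute unless stated otherwise.

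### 2.1 BNet and BNet2 Revisit

A *node* on level $\ell\in\{0,\dots,L\}$ is a triple $v=(\ell,a,i)$ with $a\in[2^\ell]$ and $i\in[2^{L-\ell}]$. It is associated with the outputs and inputs
$$A^\ell_a=\{\xi\in[N]:\lfloor \xi/2^{L-\ell}\rfloor=a\},\qquad I^\ell_i=\{t\in[N]:\lfloor t/2^\ell\rfloor=i\}.$$
In a network of *width* $m$, each node holds at most $m$ channels $Z(v)$, and $Z(0,0,t)=x_t$. For $\alpha\in[2]$, consecutive levels are related by
$$Z(\ell+1,2a+\alpha,i)=\sigma\Big(B+\sum_{j\in[2]}W_j\,Z(\ell,a,2i+j)\Big).\tag{1}$$
A *ReLU network with switch at* $s\in\{0,\dots,L\}$ has the following layers.

- **Conv layers, $\ell<s$:** The real weights and biases in (1) depend on $(\ell,a,\alpha)$ but not on $i$.
- **Switch layer:** On level $s$, each $Z(v)$ is replaced by $\sigma(B_v+D_vZ(v))$, with separate parameters for every node.
- **Conv-T layers, $\ell\ge s$:** The weights depend on $(\ell,\alpha,i)$ and the biases on $(\ell,i)$. Neither depends on $a$.
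- **Output layer:** The output is $\mathcal N(x)_\xi=w_\xi^\top Z(L,\xi,0)$, with $w_\xi\in\mathbb C^m$.

This is the architecture of [17, Appendix A]. We call the case $s=L/2$ BNet. BNet2 is the case $s=L$ with the switch layer omitted. Our bounds for $s=L$ hold with or without that layer.

A *linear network* has the same sharing pattern, complex weights, and no biases or activations. Splitting real and imaginary parts into positive and negative parts turns a linear network of width $R$ into a ReLU network of width $4R$ [17, Appendix B].

For a nonzero matrix $K\in\mathbb C^{N\times N}$ and a standard Gaussian input $x$, define
$$\operatorname{err}(\mathcal N,K)=\frac{(\mathbb E\|\mathcal N(x)-Kx\|^2)^{1/2}}{\|K\|_F}.$$
For a linear network this is the relative Frobenius error. Let $m_s(K,\varepsilon)$ be the least width of a ReLU network with switch at $s$ and error at most $\varepsilon$. No bound is placed on the size or precision of its parameters.

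### 2.2 Rank Counts

Let $K^\ell_{a,i}$ be the submatrix on $A^\ell_a\times I^\ell_i$. Stacking these blocks vertically over all $i$ gives a matrix $K^\ell_a$ with $2^\ell$ columns. Write $E_r(X)$ for the Frobenius distance from $X$ to the matrices of rank at most $r$, and put
$$T_\ell(r)^2=\frac{\sum_{a,i}E_r(K^\ell_{a,i})^2}{\|K\|_F^2},\qquad T^+_\ell(R)^2=\frac{\sum_aE_R(K^\ell_a)^2}{\|K\|_F^2}.$$
In $T_\ell$ every block has its own row space. In $T_\ell^+$ one row space must serve all positions $i$. The two ranks that govern the width are
$$r(K,\varepsilon)=\min\{r\ge1:T_\ell(r)\le\varepsilon\text{ for all }\ell\},$$
$$R_s(K,\varepsilon)=\min\{R\ge1:T^+_\ell(R)\le\varepsilon\text{ for all }\ell\le s\}.$$
The first is the usual complementary rank. The second measures the cost of weight sharing before the switch.

## 3 Switch Layer Initialization

This section initializes a ReLU network from an arbitrary matrix. We first build a linear network that ignores weight sharing after the switch. We then restore the sharing, and finally compare the result with the best possible network.

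### 3.1 Preliminary

Call a linear network *untied* if its layers after the switch may use different weights at every node. The following proposition is proved in Appendix A by the standard projection argument.

**Proposition 1.** *For all $K,s,R,r$ there is an untied linear network with $R$ channels before the switch and $r$ channels after it, whose matrix $\widetilde K$ satisfies*
$$\frac{\|K-\widetilde K\|_F^2}{\|K\|_F^2}\le\sum_{\ell=1}^sT_\ell^+(R)^2+\sum_{\ell=s}^LT_\ell(r)^2.$$
*Its matrices $[W_0\ W_1]$ and $D_v$ have spectral norm at most 1, and $\|w_\xi\|\le\|K(\xi,\cdot)\|$. There is also a linear BNet2 of width $R$ with squared error at most $\sum_{\ell=1}^LT^+_\ell(R)^2$.*

### 3.2 Restoring Weight Sharing

Consider an untied linear network with $R$ complex channels before the switch. From the switch on, write its hidden variables in real form as $z(v)\in\mathbb R^d$. Suppose that every weight entry after the switch has the form
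$$\sum_{n=0}^bc_n\beta_n,\qquad \beta_n\in\{0,1\},\quad c_0=-1,\quad c_n=2^{-n}\ \ (n\ge1).\tag{2}$$
The weights of a node $v$ are then given by $F=2d^2(b+1)$ bits $\beta_f(v)$. Here $f=(j,k,k',n)$ refers to bit $n$ of entry $(k,k')$ of $W_j$.

Define the *feeder* of $v=(\ell+1,2a+\alpha,i)$ to be
$$\pi(v)=(\ell,a,2i+\alpha).$$
The feeder is one of the two nodes that $v$ reads, and $\pi$ is a bijection between consecutive levels. Hence levels $s,\dots,L$ split into $N$ disjoint paths. We send the bits along these paths.

Set $\rho_f=0$ on level $L$, and define backwards
$$\rho_f(\pi(v))=\tfrac13\big(2\beta_f(v)+\rho_f(v)\big)\in[0,1].$$
For $\rho=\rho_f(\pi(v))$, the number $3\rho$ lies in $[0,1]$ or $[2,3]$ according to the bit. Therefore
$$\beta_f(v)=\sigma(3\rho-1)-\sigma(3\rho-2),\qquad \rho_f(v)=3\sigma(\rho)-2\beta_f(v).\tag{3}$$
Fix $M>0$ and initialize as follows.

- **Conv layers:** Reproduce the linear layers with $4R$ channels.

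- **Switch layer:** Node $v$ outputs $\sigma(\pm z(v))$ and, for every $f$, the three channels
$$\sigma(\rho_f(v)),\qquad\sigma(3\rho_f(v)-1),\qquad\sigma(3\rho_f(v)-2).\tag{4}$$
These three are constants supplied by the bias $B_v$.

- **Conv-T layers:** By (3), both $\beta_f(v)$ and $\rho_f(v)$ are linear in the channels (4) of the feeder. So $v$ can compute its own channels (4). For $f=(j,k,k',n)$ it also computes
$$g_f^\pm(v)=\sigma\big(\pm z(\ell,a,2i+j)_{k'}-M+M\beta_f(v)\big).$$
If the incoming value has modulus at most $M$, then $g_f^+-g_f^-$ is that value times $\beta_f(v)$. Consequently
$$z(v)_k=\sum_{j,k',n}c_n\big(g^+_{(j,k,k',n)}(v)-g^-_{(j,k,k',n)}(v)\big).\tag{5}$$
This fixed linear combination is absorbed into the weights of the next layer.

- **Output layer:** Compose the original output weights with the linear map that recovers $z(v)$.

Within each Conv-T layer, the weights depend only on $\alpha$, which selects the feeder. The biases are constant. The sharing constraints therefore hold, and no layer has been added.

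**Lemma 2.** *The resulting ReLU network has width at most $\max\{4R,10d^2(b+1)\}$. On any prescribed ball it equals the untied network, provided $M$ is large enough. Their mean-square difference on Gaussian inputs tends to zero as $M\to\infty$.*

*Proof.* From the switch on, at most $5F$ channels are used. By induction, (5) is correct whenever all hidden values of the untied network have modulus at most $M$. For every input, $|g_f^+-g_f^-|$ is at most the modulus of the incoming value. Thus the output is bounded by a multiple of $\|x\|$ that does not depend on $M$. Dominated convergence gives the last claim. ∎

**Remark.** The Conv-T layers above contain no information about the target, and they are also valid Conv layers. For $s=0$, the network is thus a BNet2 preceded by one pointwise layer with position-dependent biases. Each of these biases needs only $O(\log N)$ ternary digits.

### 3.3 Approximation Power

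The next theorem limits what any choice of weights can achieve. It is proved in Appendix B.

**Theorem 3.** *Let $\mathcal N$ be a ReLU network of width $m$ with switch at $s$. Let $0<\delta\le1$, and let $R\ge40mL^2/\delta$ be an integer. Then*
$$T^+_\ell(R)\le(1+\delta)\operatorname{err}(\mathcal N,K)\quad(\ell\le s),\qquad T_\ell(R)\le(1+\delta)\operatorname{err}(\mathcal N,K)\quad(\ell\le L).$$

Together with the initialization, it gives our main result. The proof is in Appendix A.

**Theorem 4.** *Let $0<\varepsilon<1$, $\varepsilon'=\varepsilon/(2\sqrt{L+1})$ and $r=r(K,\varepsilon')$. For every $s$,*
$$\frac{\max\{R_s(K,2\varepsilon),\,r(K,2\varepsilon)\}}{40L^2}\ \le\ m_s(K,\varepsilon)\ \le\ 4R_s(K,\varepsilon')+Cr^2\log\frac{2rL}{\varepsilon}.$$

Neither bound involves a rank that records weight sharing after the switch. The two directions of moving the switch layer therefore have different costs.

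**Corollary 5.** *Suppose that $m_s(K,\varepsilon)\le m$, where $0<\varepsilon<1$.*

1. *Some linear BNet2 of width at most $40mL^2\,2^{(L-s)/2}$ has error at most $2\sqrt L\,\varepsilon$.*
2. *For every $s'\le s$, we have $m_{s'}(K,4\sqrt{L+1}\,\varepsilon)\le Cm^2L^4\log(2mL/\varepsilon)$.*

*Proof.* Apply Theorem 3 with $\delta=1$ and $R=40mL^2$. For $\ell>s$,
$$T_\ell^+(2^{\ell-s}R)\le T_s^+(R),\qquad T_\ell^+(2^{L-\ell}R)\le T_\ell(R).$$
For the first inequality, take the direct sum of $2^{\ell-s}$ copies of the shared row space on level $s$. For the second, add the row spaces of all $2^{L-\ell}$ positions. The smaller factor is at most $2^{(L-s)/2}$, so Proposition 1 gives part 1.

Part 2 follows from Theorem 4 and $R_{s'}\le R_s$. If the allowed error is at least 1, the zero network suffices. ∎

For $s=L$, part 1 says that ReLU improves BNet2 only by logarithmic factors. For $s=L/2$, it bounds the price of deleting the switch layer by $N^{1/4}$, up to logarithms.

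## 4 Applications

We apply these bounds to three families of matrices. The proofs are in Appendices C and D.

### 4.1 Oscillatory Kernels

For a real function $\phi(x,y)$ in $C^2([0,1]^2)$ and $1\le\lambda\le N$, consider
$$K(\xi,t)=e\big(-\xi t/N+\lambda\phi(\xi/N,t/N)\big).$$
The case $\lambda=N$ covers general phases of Fourier integral type. Put
$$\Lambda=\begin{cases}1,&\phi_{yy}\equiv0,\\ 1+\min\{\lambda2^s/N,\ \sqrt\lambda\},&\text{otherwise.}\end{cases}$$

**Theorem 6.** *There are $c,C,\varepsilon_0>0$, depending only on $\phi$, such that for $0<\varepsilon\le\varepsilon_0$,*
$$c\,\Lambda/L^2\le m_s(K,\varepsilon)\le C\Lambda\,\varepsilon^{-2}L\log(2L/\varepsilon).$$

The table lists the widths at a small fixed accuracy, up to powers of $\log N$.

| Kernel | Switch at the input | BNet | BNet2 |
|---|---|---|---|
| $\phi_{yy}\equiv0$ | $1$ | $1$ | $1$ |
| $\phi_{yy}\not\equiv0$, $\lambda=\sqrt N$ | $1$ | $1$ | $N^{1/4}$ |
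| $\phi_{yy}\not\equiv0$, $\lambda=N$ | $1$ | $N^{1/2}$ | $N^{1/2}$ |

The first row consists of Fourier transforms at nonuniform frequencies, up to row scaling. For $\lambda=N$, these are the only kernels in the family that BNet2 represents with polylogarithmic width.

The second row shows that the factor $N^{1/4}$ in Corollary 5 is attained. One example is $\phi=y^2$, which is multiplication by a chirp followed by the Fourier transform.

### 4.2 ReLU against Linear Networks

**Theorem 7.** *Let $L$ be divisible by 4. There is an orthogonal matrix $K$ with entries $\pm N^{-1/2}$ such that the following hold for every $s\le L/2$.*

1. *On any prescribed ball, some ReLU network of width 20 with switch at $s$ computes $K$ exactly. Moreover, $m_s(K,\varepsilon)\le20$ for every $\varepsilon>0$.*
2. *Every linear network with switch at $s$ and error at most $1/2$ has width at least $cN^{1/4}$.*

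The matrix is a fast Walsh transform with random signs inserted on level $3L/4$. Thus an initialization that imitates a linear BNet can be very far from optimal, even for a linear target.

### 4.3 The Quadratic Cost

**Theorem 8.** *Let $r$ be a power of two with $r^4\le N$. There is a matrix $K$ such that, for every $s\le L/2$,*
$$R_s(K,0)=1,\qquad r(K,0)\le r,\qquad m_s(K,1/30)\ge cr^2/L^2.$$

Hence the exponent 2 in Theorem 4 cannot be lowered. We do not know whether its logarithmic factors are needed. All our results concern representation, and make no claim that training finds these networks.

## A Proofs of Proposition 1 and Theorem 4

*Proof of Proposition 1.* A best rank-$r$ approximation of $K^\ell_{a,i}$ projects its rows onto a subspace of dimension at most $r$. Let $P_\ell$ apply these fixed projections to all level-$\ell$ blocks of a matrix. Define $P_\ell^+$ in the same way from best rank-$R$ approximations of the stacks $K_a^\ell$. These maps are orthogonal projections in the Frobenius inner product, and they act row by row.

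Denote the list $P_1^+,\dots,P_s^+,P_s,\dots,P_L$ by $\Pi_1,\dots,\Pi_{L+1}$, and set $\widetilde K=\Pi_1\cdots\Pi_{L+1}K$. The error bound follows by iterating
$$\|K-\Pi X\|_F^2=\|K-\Pi K\|_F^2+\|\Pi(K-X)\|_F^2\le\|K-\Pi K\|_F^2+\|K-X\|_F^2.$$

The list has one entry for each layer, with $P_s$ corresponding to the switch. Consider a node $(\ell,a,i)$ in layer $k$, with subspace $V$. Attach to it the space $\widetilde V=\Pi_1\cdots\Pi_{k-1}V$. This is well defined, because the earlier projections act within sub-blocks of $I_i^\ell$ and act identically on all rows in $A_a^\ell$. Attach $\mathbb C$ to each input node.

Since $\Pi_{k-1}$ is applied first, $\widetilde V$ lies in the direct sum of the spaces attached to the nodes that this node reads. Let $Q$ have orthonormal rows spanning $\widetilde V$, and let the node hold $Qx|_{I_i^\ell}$. The inclusion expresses this value through the previous values by a matrix of norm at most 1. Before the switch the spaces do not depend on $i$, so the bases and weights can be shared.

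Row $\xi$ of $\widetilde K$ lies in the space attached to the last node $(L,\xi,0)$. Its coefficient vector is $w_\xi$, and projections do not increase row norms. For BNet2, use the list $P_1^+,\dots,P_L^+$. ∎

*Proof of Theorem 4.* The lower bound is Theorem 3 with $\delta=1$.

For the upper bound, Proposition 1 with $R=R_s(K,\varepsilon')$ gives an untied network with error at most $\varepsilon/2$. If $s=L$, its BNet2 version already suffices. Otherwise, write the layers after the switch in real form, with $d=2r$.

Their entries lie in $[-1,1]$. Rounding them to the form (2) changes each entry by at most $2^{-b}$. It therefore changes each $[W_0\ W_1]$ by at most $\eta=3r2^{-b}$ in norm.

Let $\delta_\ell$ be the largest operator-norm change in a map $x|_{I_i^\ell}\mapsto z(\ell,a,i)$. Then $\delta_s=0$ and $\delta_{\ell+1}\le(1+\eta)\delta_\ell+\eta$. If $L\eta\le1$, it follows that $\delta_L\le2L\eta$.

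Each output has two real components. So row $\xi$ changes by at most $2\sqrt2L\eta\|K(\xi,\cdot)\|$, and the relative Frobenius change is at most $9rL2^{-b}$. Take $b=\lceil\log_2(36rL/\varepsilon)\rceil$, which makes this at most $\varepsilon/4$. Lemma 2, with $M$ large, completes the proof. ∎

## B Proof of Theorem 3

We first show that a few affine subspaces cannot approximate a Gaussian vector much better than one somewhat larger subspace.

**Lemma 9.** *Let $g$ be a centered real Gaussian vector with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. Let $\mathcal U$ be a union of $S$ affine subspaces of dimension at most $m$. If $0<\delta\le1$ and $R\ge m+4\delta^{-1}\ln S$, then*
$$\mathbb E\operatorname{dist}(g,\mathcal U)^2\ge\frac1{1+\delta}\sum_{k>R}\lambda_k.$$

*Proof.* We may assume $\lambda_R>0$. Put $\theta=\delta/\lambda_R$, and fix one affine subspace $U$. Project $g$ onto the orthogonal complement of the direction of $U$. By interlacing, the $k$-th covariance eigenvalue of the projection is at least $\lambda_{k+m}$.

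A scalar Gaussian $\gamma$ with variance $\lambda$ and any mean satisfies $\mathbb Ee^{-\theta\gamma^2/2}\le(1+\theta\lambda)^{-1/2}$. Hence
$$\mathbb Ee^{-\theta\operatorname{dist}(g,U)^2/2}\le\prod_{k>m}(1+\theta\lambda_k)^{-1/2}.$$
Summing over the subspaces and applying Jensen's inequality gives
$$\theta\,\mathbb E\operatorname{dist}(g,\mathcal U)^2\ge\sum_{k>m}\ln(1+\theta\lambda_k)-2\ln S.$$
The terms with $m<k\le R$ total at least $(R-m)\delta/2\ge2\ln S$. Each later term is at least $\theta\lambda_k/(1+\delta)$. ∎

*Proof of Theorem 3.* If $m>N$ or $\delta<1/N$, then $R\ge N$ and there is nothing to prove. Otherwise fix $\ell$ and $a$. Write $A=A_a^\ell$ and $K_i=K^\ell_{a,i}$, and let $x_i$ now denote the input block on $I_i^\ell$.

Let $\Delta(x)$ be the error $(\mathcal N(x)-Kx)|_A$ minus its mean. Put $\Delta_i(x_i)=\mathbb E[\Delta\mid x_i]$. The blocks are independent, so the $\Delta_i$ are projections of $\Delta$ onto mutually orthogonal subspaces. Thus
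$$\sum_i\mathbb E\|\Delta_i\|^2\le\mathbb E\|\Delta\|^2.\tag{6}$$

**Step 1: one decoder for each position.** Let $J=\lceil N/\delta\rceil\le N^2$. Take independent standard Gaussian vectors $x^{(1)},\dots,x^{(J)}\in\mathbb R^N$ and $u\in\mathbb R^{2^\ell}$. Write $x[i\leftarrow u]$ for $x$ with block $i$ replaced by $u$, and define
$$H_i(u)=K_iu+\frac1J\sum_{j=1}^J\Delta\big(x^{(j)}[i\leftarrow u]\big).$$
Given $u$, the summands are independent with mean $\Delta_i(u)$. Therefore
$$\mathbb E\|H_i(u)-K_iu\|^2\le\mathbb E\|\Delta_i\|^2+J^{-1}\mathbb E\|\Delta\|^2.$$
Sum over $i$ and use (6). We can then fix the samples so that
$$\sum_i\mathbb E_u\|H_i(u)-K_iu\|^2\le(1+\delta)\,\mathbb E\|\Delta\|^2.\tag{7}$$

The term $K_iu$ cancels in the definition of $H_i$. Up to a constant, $H_i(u)$ is the average of the outputs $\mathcal N(x^{(j)}[i\leftarrow u])|_A$. These depend on $u$ only through the value $G_i(u)\in\mathbb R^m$ of node $(\ell,a,i)$, taken before the switch if $\ell=s$. Hence $H_i=h_i\circ G_i$. Here $h_i$ is a ReLU network with at most $L+1$ hidden layers, each with at most $JNm$ neurons.

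**Step 2: counting affine pieces.** Run all the $h_i$ in parallel on the same vector in $\mathbb R^m$. The resulting network $h$ has at most $N^5$ neurons per layer.

An arrangement of $n$ hyperplanes cuts $\mathbb R^m$ into at most $(n+1)^m$ regions. Applying this layer by layer, we find that $h$ is affine on each of $S\le(N^5+1)^{m(L+1)}$ closed regions covering $\mathbb R^m$. So its range lies in $S$ affine subspaces of dimension at most $m$, and $\ln S\le9mL^2$. The same holds for each $h_i$. In particular, $R$ satisfies the hypothesis of Lemma 9.

**Step 3: weight sharing.** Suppose $\ell\le s$. Then all the $G_i$ are the same function, so $(H_i(u))_i$ lies in the range of $h$.

Apply Lemma 9 to $g=(K_iu)_i=K_a^\ell u$, regarded as a real vector. Its eigenvalue tail beyond $R$ is the least value of $\|K_a^\ell(I-P)\|_F^2$ over real orthogonal projections $P$ of rank at most $R$. This is at least $E_R(K_a^\ell)^2$. With (7) we obtain
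$$E_R(K_a^\ell)^2\le(1+\delta)^2\,\mathbb E\|\Delta\|^2.$$
For arbitrary $\ell$, apply Lemma 9 to each $K_iu$ and $h_i$ separately. This gives the same bound for $\sum_iE_R(K_i)^2$. Summing over $a$ proves both claims. ∎

## C Proof of Theorem 6

Constants in this appendix depend on $\phi$. Write $K(\xi,t)=e(\psi(\xi,t))$, so that $|\psi_{\xi t}|\le C/N$ and $|\psi_{tt}|\le C\lambda/N^2$. For $n=2^\ell$, put $\kappa=\lambda n^2/N^2$. Up to a unimodular scalar, block $i$ of row $\xi$ is
$$u_{\xi,i}(t)=e\big(\psi(\xi,in+t)-\psi(\xi,in)\big),\qquad t\in[n].$$

**Upper bound.** The derivative bounds give
$$\|u_{\xi,i}-u_{\xi',i'}\|_\infty\le C\big(n|\xi-\xi'|/N+\kappa|i-i'|\big).$$
The second term is absent if $\phi_{yy}\equiv0$. Both $\xi\in A_a^\ell$ and $i$ range over $N/n$ consecutive values.

Let $0<\eta<1$. For fixed $i$, the vectors $u_{\xi,i}$ have an $\eta$-net of size $C/\eta$ in the maximum norm. Letting $i$ vary multiplies this bound by at most $\min\{N/n,\ 1+C\lambda n/(\eta N)\}$. No such factor is needed if $\phi_{yy}\equiv0$.

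Use the spans of these nets as row spaces. Since $\min\{N/n,\lambda n/N\}\le\sqrt\lambda$, we obtain
$$r(K,\eta)\le C/\eta,\qquad R_s(K,\eta)\le C\Lambda/\eta^2.$$
Theorem 4 now gives the upper bound.

**Lower bound.** The claim is trivial for bounded $\Lambda$, so assume that $\Lambda$ is large. Choose a rectangle $X\times Y$ on which $\phi_{yy}$ has constant sign and $0<c_0\le|\phi_{yy}|\le C_0$. Shrink it so that $C_0|Y|\le1/2$.

Let $n=2^\ell$ be the largest power of two not exceeding $\min\{2^s,N/\sqrt\lambda\}$. Then
$$\ell\le s,\qquad\kappa\le1,\qquad\lambda n/N\ge(\Lambda-1)/2,\qquad N/n\ge\Lambda-1.$$
At least $|X|N/2$ rows satisfy $\xi/N\in X$. There are $J\ge|Y|N/(2n)$ positions with $[in/N,(i+1)n/N]\subset Y$.

Fix such a row and two such positions $i\ne i'$. The function $f(t)=\psi(\xi,in+t)-\psi(\xi,i'n+t)$ satisfies
$$\mu:=c_0\kappa|i-i'|/n\le|f'|\le\tfrac12,\qquad|f''|\le C/n^2$$
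on $[0,n]$. Put $\gamma(t)=\big(e(f(t+1)-f(t))-1\big)^{-1}$. Then $|\gamma(t)|\le C/\mu$ and $|\gamma(t+1)-\gamma(t)|\le C/(n\mu)^2$.

Since $e(f(t))=\gamma(t)\big(e(f(t+1))-e(f(t))\big)$, summation by parts gives
$$\frac1n\Big|\sum_{t\in[n]}e(f(t))\Big|\le\frac C{n\mu}+\frac C{(n\mu)^2}.$$
Let $G$ be the Gram matrix of the $J$ unit vectors $u_{\xi,i}/\sqrt n$. Together with $|G_{ii'}|\le1$, this shows that
$$|G_{ii'}|\le\frac C{1+\kappa|i-i'|},\qquad\|G\|_F^2\le CJ/\kappa.$$

The squared norms of the projections of these vectors onto an $R$-dimensional space sum to at most $\sqrt R\,\|G\|_F$. If $R\le c\kappa J$, this is at most $J/2$. Also $\kappa J\ge c\Lambda$.

Summing over the chosen rows gives $T_\ell^+(R)^2\ge|X||Y|/8$ for all $R\le c\Lambda$. Choose $\varepsilon_0$ with $4\varepsilon_0^2<|X||Y|/8$ and apply Theorem 4. ∎

## D Proofs of Theorems 7 and 8

We use two standard facts.

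- **Sign patterns** [14, 16]: If $p\le n$, then $n$ real polynomials of degree at most $d$ in $p$ variables realize at most $(Cdn/p)^p$ sign patterns in $\{-1,0,1\}^n$.
- **Hoeffding's inequality:** A uniformly random vector in $\{\pm1\}^n$ agrees with a fixed pattern in at least $3n/4$ places with probability at most $e^{-n/8}$.

*Proof of Theorem 7.* Take a real untied network of width one, with $W_j=\frac12(-1)^{\alpha j}$, $D_v=1$ and $w_\xi=\sqrt N$. Call its matrix $H$. Multiply the weights of each node $(3L/4,a,i)$ by an independent random sign $\chi_{a,i}$, and call the new matrix $K$.

Each layer (1) is $2^{-1/2}$ times an orthogonal map, so $K$ is orthogonal. Its entries are $\pm N^{-1/2}$, and $K=\chi_{a,i}H$ on block $(a,i)$ of level $3L/4$. The weights $\pm\frac12$ have the form (2) with $b=1$. Lemma 2 with $d=1$ proves part 1.

For part 2, put $q=N^{1/4}$ and $m=\lfloor cq\rfloor$, where $c$ is small. We may assume $m\ge1$, so $N$ is large. Suppose a linear network of width at most $m$, with matrix $\widehat K$, has error at most $1/2$.

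For offsets $\xi_0\in[q]$ and $t_0\in[q^3]$, select the $N$ entries
$$\xi=aq+\xi_0,\qquad t=iq^3+t_0,\qquad a\in[q^3],\ i\in[q].$$
There is one in each block of level $3L/4$. For some offsets, the relative squared error on these entries is at most $1/4$. Then the sign of $H(\xi,t)\operatorname{Re}\widehat K(\xi,t)$ equals $\chi_{a,i}$ for at least $3N/4$ pairs.

Write $a=a'q+a''$ with $a''\in[q]$. Cut the unique path from input $t$ to output $\xi$ on level $L/2$, after the switch. This gives
$$\widehat K(\xi,t)=w_\xi^\top\,\Gamma_{a'',i}\,z_{a',i}.$$
Here $z_{a',i}\in\mathbb C^m$ is the value at the cut for a unit impulse at $t$. The matrix $\Gamma_{a'',i}\in\mathbb C^{m\times m}$ is a product of Conv-T weights, and weight sharing makes it independent of $a'$.

The real parts of the selected entries are thus cubic polynomials in
$$p=4q^3m+2q^2m^2\le6cN$$
real variables. For small $c$ they realize at most $e^{N/32}$ sign patterns. There are $N$ choices of offsets. So the probability that such a network exists, for any $s\le L/2$, is at most $Ne^{N/32-N/8}<1$. ∎

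*Proof of Theorem 8.* Put $q=r^2$ and $2^\ell=N/q$, so that $\ell\ge L/2$. Let $K$ vanish outside the columns $t_i=i2^\ell$, $i\in[q]$. Fill those columns with independent random signs $\chi_{\xi,i}$.

A block with $n$ columns has $N/n$ rows and at most $\max\{1,qn/N\}$ nonzero columns. Its rank is therefore at most $r$. On levels up to $\ell$, only the first column of a block can be nonzero. Hence $R_s(K,0)=1$.

Put $m=\lfloor cq/L^2\rfloor$ and assume $m\ge1$. Suppose a ReLU network $\mathcal N$ of width at most $m$ has error at most $\varepsilon=1/30$. Take independent standard Gaussian inputs $x,x'$. For $h\in\{\pm1\}^q$, let $x^h$ agree on $I_i^\ell$ with $x$ if $h_i=1$, and with $x'$ otherwise. Each $x^h$ is again standard Gaussian.

Let $h$ run over the rows of a fixed $q\times q$ Hadamard matrix. Put $d_i=x_{t_i}-x'_{t_i}$ and
$$Y_{\xi,i}=\frac1q\sum_hh_i\operatorname{Re}\big(\mathcal N(x^h)-\mathcal N(x^{-h})\big)_\xi.$$
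With $K$ in place of $\mathcal N$, this would equal $\chi_{\xi,i}d_i$. Orthogonality of the Hadamard matrix gives
$$\mathbb E\sum_{\xi,i}|Y_{\xi,i}-\chi_{\xi,i}d_i|^2\le4\varepsilon^2Nq.$$

If the sign of $Y_{\xi,i}d_i$ differs from $\chi_{\xi,i}$, then either $|d_i|<1/5$ or $|Y_{\xi,i}-\chi_{\xi,i}d_i|\ge1/5$. The expected fraction of such pairs is at most $0.4/\sqrt{4\pi}+100\varepsilon^2<1/4$. So for some $x,x'$, the signs of $Y_{\xi,i}d_i$ agree with $\chi$ in at least $3Nq/4$ places.

It remains to count the possible sign arrays. A node on level $\ell$ sees only one input block. Hence $Y$ is determined by three groups of real numbers:

- the level-$\ell$ values for $x$ and $x'$, taken after the switch ($2mN$ numbers);
- the later Conv-T parameters (at most $5m^2q$ numbers);
- the real parts of the output weights ($mN$ numbers).

Since $mq\le N$, there are $p\le8mN$ variables in all.

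Fix the activation patterns of the preceding layers on all the inputs $x^{\pm h}$. The pre-activations of the next layer are then at most $2N^2$ polynomials of degree at most $L+2$ in these variables. After the last layer, the same is true of the entries of $Y$. Padding the list to $8N^2$ polynomials, we see that each stage multiplies the number of patterns by at most $(CLN^2)^p$.

Including the $2^q$ sign choices for the $d_i$, there are at most $\exp(CmNL^2)\le\exp(CcNq)$ arrays. For small $c$, this number times $e^{-Nq/8}$ is less than 1. Hence some $\chi$ admits no such network for any $s\le L/2$. ∎
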